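# Limits of Demand Steering in a Fluid Model of Q-Learning: Collusion That Survives Every Policy Within a Budget

Claude

*Autonomous unpublished manuscript*

Xie, Caldentey and Haugh (2026) study a platform that steers demand between two Q-learning sellers, and they give local conditions under which a slow intervention preserves convergence. We ask how far such guarantees extend in their fluid model. We work at steering levels where the only fixed point is competitive and locally stable. The answer changes at standard Q-learning, where the learning-rate sensitivity is $\theta=1$. For $0<\theta\le 1$, an explicit steering level restores competition from every initial state, at any implementation speed. For $\theta>1$, no finite budget works for all learners. Given any bounded range of such levels, there are patient, rarely exploring learners and an open set of states from which every policy in that range, including full-state feedback, leaves average cooperation above a constant independent of the exploration rate. The same holds at $\theta=1$ when the temptation payoff is large relative to the budget. For these learners with $\theta>1$, the platform can cause the failure itself. Abruptly withdrawing a small temporary intervention, and then pausing, tips most states near the competitive fixed point into collusion that no later policy in the range removes. Slow withdrawal is safe, and we determine the largest safe temporary intervention up to a constant factor.

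## 1. Introduction

A platform that wants its sellers to compete can move demand toward whichever seller undercuts. Xie et al. (2026) analyze this instrument when two sellers play a Prisoner's Dilemma through memoryless Q-learning rules. Stronger steering lowers cooperation at the fixed point, eventually to the level forced by exploration. Along the way the fixed point may lose stability in a Hopf bifurcation, and near that threshold they derive a sufficient bound on implementation speed.

These results are local. They leave open whether a platform that chooses the level and timing well can always restore competition. We study this question in the case that looks most favorable. Every available steering level has a unique fixed point, that point is competitive and stable, and there is no Hopf threshold. The platform may observe all Q-values and change its policy arbitrarily fast. The key parameter is the exponent $\theta$: an action played with probability $x$ is updated at a rate proportional to $x^\theta$.

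We prove three results. First, for $0<\theta\le1$, an explicit level of steering makes the competitive fixed point globally attracting, whatever the exploration rate and discount factor (Theorem 1).

Second, this guarantee cannot be extended to any $\theta>1$, even with time-varying policies. Once the range of steering levels is fixed, suitably patient and rarely exploring learners can take turns cooperating forever, and their average cooperation has a positive lower bound that holds for all policies in the range (Theorem 2). The bound also applies to standard Q-learning when the temptation payoff is large.

Third, for $\theta>1$, a competitive market of such learners can be pushed into this regime by the abrupt *end* of an intervention (Theorem 3). Speed therefore matters without any bifurcation, and an error in speed can be irreversible.

Section 2 reviews related work and Section 3 states the model. Section 4 explains the mechanism informally. Sections 5–7 present the results, and Section 8 concludes. All proofs are in Appendix A.

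## 2. Related Literature

The model, the exponent $\theta$, the collusion measure and the question of speed are due to Xie et al. (2026). Their stability and speed theorems concern an interior fixed point. Ours concern the global dynamics when the fixed point lies on the exploration boundary. Our results thus limit possible extensions of theirs and do not contradict them.

Unequal update frequencies are a known source of algorithmic collusion (Asker et al. 2022). For discontinuous $\epsilon$-greedy rules, Banchio and Mantegazza (2024) identify a cooperative steady state at which the two Q-values coincide; see also Geng et al. (2026). Lemma 1 rules out that state in the present model. Oscillations associated with stale values have been studied through simulation and local analysis by Wunder et al. (2010), Goll et al. (2025) and Carissimo et al. (2025). We prove that such oscillations can persist against an arbitrary bounded controller.

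On platform design, Johnson et al. (2023) observe in simulations that algorithms may rotate demand, and that disrupting them may require rules that use past behavior and treat sellers differently. Theorem 2 gives a setting in which history dependence provably fails as long as the instrument is one bounded wedge common to both sellers. Positive steering results exist for other learners and instruments (Zhang et al. 2024, Zhang et al. 2026). We know of no earlier lower bound on Q-learning collusion that holds for all steering paths.

Three borrowed ideas shape the analysis. Theorem 1 uses storage functions in the sense of Willems (1972). The alternation in Theorem 2 resembles the oscillation of two mutually inhibiting neurons with adaptation (Matsuoka 1985). Theorem 3 is an instance of rate-induced tipping (Ashwin et al. 2012).

## 3. Model Setup

### 3.1. Fluid Dynamics and Platform Intervention

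Two firms choose between cooperation (C) and defection (D), with payoffs $T>R>P>S$. Steering at level $\delta\ge0$ replaces $T$ by $T+\delta$ and $S$ by $S-\delta$. For firm $i$ with rival $j$, the fluid dynamics of Xie et al. (2026, equations (9)–(10)) are

$$
\begin{aligned}
\dot Q^i_{\rm C}&=x_i^\theta\big[x_jR+(1-x_j)(S-\delta_t)+\gamma\max\{Q^i_{\rm C},Q^i_{\rm D}\}-Q^i_{\rm C}\big],\\
\dot Q^i_{\rm D}&=(1-x_i)^\theta\big[x_j(T+\delta_t)+(1-x_j)P+\gamma\max\{Q^i_{\rm C},Q^i_{\rm D}\}-Q^i_{\rm D}\big],\\
x_i&=\min\big\{1-\epsilon,\max\{\epsilon,\tfrac12-\tau d_i\}\big\},\qquad d_i:=Q^i_{\rm D}-Q^i_{\rm C}.
\end{aligned}\tag{1}
$$

Here $x_i$ is the cooperation probability, $\epsilon\in(0,1/2)$ the exploration rate, $\gamma\in[0,1)$ the discount factor, $\tau>0$ the responsiveness, and $\theta>0$. The base learning rate only rescales time, so we set it to one. The collusion measure is $\mathcal C=\sqrt{x_1x_2}/\epsilon$.

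A *path* is a bounded measurable function $t\mapsto\delta_t\ge0$. Any feedback rule for which (1) has a solution generates a path, so a bound for all paths covers feedback rules. Xie et al. impose $\delta_t\le S$ to keep payoffs nonnegative. Adding a constant to all payoffs merely translates the Q-values, so we treat the cap as a separate parameter $\bar\delta$, the *budget*.

### 3.2. The Competitive Margin

Define

$$
b(\delta)=T-P+\delta,\qquad g(y,\delta)=(1-y)(P-S)+y(T-R)+\delta .
$$

Against a rival who cooperates with probability $y$, defection earns $P+b(\delta)y$, and cooperation earns $g(y,\delta)$ less. The *competitive margin* is

$$
G(\delta)=\min_{0\le y\le 1/2}g(y,\delta)-\frac1{2\tau}=\delta+\min\Big\{P-S,\frac{P-S+T-R}{2}\Big\}-\frac1{2\tau}.
$$

Suppose $G(\delta)>0$. At a fixed point, $d_i=g(x_j,\delta)>0$ for both firms. Hence $x_1,x_2<1/2$, which gives $d_i>1/(2\tau)$ and $x_1=x_2=\epsilon$. The fixed point $\mathbf Q^*(\delta)$ is therefore unique and competitive. Its eigenvalues are $-\epsilon^\theta$ and $-(1-\gamma)(1-\epsilon)^\theta$, which are negative and do not depend on $\delta$.

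## 4. Roadmap of Analysis and Main Results

The following heuristic explains why $\theta=1$ is the dividing line. When its rival cooperates, a firm's value of defection rises. Its rarely updated value of cooperation rises too, through the continuation term. When the rival stops, the value of defection falls until it approaches the stale value of cooperation. The firm then cooperates until it has unlearned the excess, and in doing so it inflates the rival's values.

Let $W$ be the excess, in per-period payoff units. Unlearning proceeds at rate $x^\theta$, so the episode of cooperation has height of order $W^{1/\theta}$. The excess passed to the rival is proportional to this height, so for small $W$,

$$
W_{\rm next}\approx\text{constant}\times W^{1/\theta}.
$$

For $\theta\le1$, enough steering makes the episodes die out (Section 5). For $\theta>1$, a small excess is amplified whatever the constant, provided exploration is small enough. The main work is to show that the platform cannot interrupt the exchange of roles by timing its policy (Section 6). Finally, steering itself raises the value of defection slightly, so withdrawing it can start the first episode (Section 7).

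## 5. Global Convergence with a Constant Intervention Level

Xie et al. show that defection has the higher value at every fixed point. The same is eventually true on every trajectory.

**Lemma 1.** *Under any path, the set $\{d_i>0\}$ is forward invariant, and on every trajectory $\liminf_{t\to\infty}d_i(t)>0$ for $i=1,2$.*

All persistent cooperation below therefore occurs while both firms rank defection first.

**Theorem 1 (Sufficient steering).** *Let $\theta>0$, and consider a path that equals $\delta$ from some time on, where*

$$
b(\delta)\le 2G(\delta)\min\{1,\epsilon^{\theta-1}\}.\tag{2}
$$

*Then every trajectory converges to $\mathbf Q^*(\delta)$, and $x_1=x_2=\epsilon$ after a finite time. If $\theta\le1$, condition (2) holds for all $\epsilon$ and $\gamma$ whenever*

$$
\delta\ge\delta^\dagger:=\Big(T-P+\frac1\tau-\min\{2(P-S),\,P-S+T-R\}\Big)^+ .
$$

For $\theta\le1$, a platform whose budget reaches $\delta^\dagger$ needs to know neither the Q-values nor $\epsilon$ and $\gamma$, and it may move at any speed. The level $\delta^\dagger$ can exceed $S$.

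## 6. A Collusion Floor for All Intervention Paths

Fix a range $[\underline\delta,\bar\delta]$ with $\underline\delta\ge0$ and $G:=G(\underline\delta)>0$. Put $\beta=b(\underline\delta)/G$, and let $L\ge1$ satisfy

$$
P-S+\bar\delta\le LG,\qquad b(\bar\delta)\le L\,b(\underline\delta),\qquad \beta\ge 1/L.\tag{3}
$$

**Theorem 2 (Collusion floor).** *Suppose that either*

1. *$\theta>1$ and $\beta\le L$; or*
2. *$\theta=1$ and $\beta\ge\beta_0(L)$, for a suitable constant $\beta_0(L)$.*

*Then there are $\mu,\kappa,\epsilon_0>0$ with the following property. If $\epsilon\le\epsilon_0$ and $\gamma=1-\epsilon^\theta/\mu$, there is a nonempty open set of initial states from which every path with values in $[\underline\delta,\bar\delta]$ gives*

$$
\liminf_{t\to\infty}\frac1t\int_0^t\frac{x_1+x_2}{2}\ge\kappa,\qquad
\liminf_{t\to\infty}\frac1t\int_0^t\mathcal C\ge\frac{\kappa}{\sqrt\epsilon}.\tag{4}
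$$

*The constants depend only on $(\theta,L)$ in case 1, and only on $(L,\beta)$ in case 2.*

Case 1 covers every Prisoner's Dilemma and every bounded range with a positive margin, since $L$ can be taken as large as needed. Case 2 applies to standard Q-learning on the full range $[0,S]$ of Xie et al.: fix $R>P>S>0$ and $\tau>1/(2(P-S))$, and take $T$ large.

The fixed points predict cooperation $\epsilon$ and $\mathcal C=1$ at every level in the range. By (4), both predictions fail by an unbounded factor as $\epsilon\to0$. If $T+S>2P$, the floor also raises profit. Steering transfers cancel between the firms, and for $x_1,x_2\le1/2$ their joint payoff is at least $2P+\tfrac12(x_1+x_2)(T+S-2P)$.

Call a budget $\bar\delta$ *sufficient* if, for every $\epsilon$, every $\gamma$ and every initial state, some path in $[0,\bar\delta]$ gives $x_1,x_2\to\epsilon$.

**Corollary 1 (Sharp threshold).** *Fix payoffs and $\tau$ with $G(0)>0$, and let $\theta>0$. A finite sufficient budget exists if and only if $\theta\le1$.*

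Steering can also create collusion where none was possible.

**Corollary 2 (Counterproductive steering).** *For each $\theta>1$ there is $\kappa>0$ such that, for every sufficiently small $\epsilon$, some choice of payoffs, $\tau$ and $\gamma$ has both of the following properties. Without steering, every trajectory converges to the competitive fixed point. At every constant level $\delta\ge1$, the bounds (4) hold on a nonempty open set of initial states.*

## 7. Speed of Withdrawal

Assume now that $G:=G(0)>0$. Let $\mathcal B$ be the cube $\|\mathbf Q-\mathbf Q^*(0)\|_\infty\le G/8$. A market that starts in $\mathcal B$ is competitive and remains so if left alone.

**Proposition 1 (Safe paths).** *For any $\theta,\epsilon,\gamma$ and any initial state in $\mathcal B$, we have $x_1=x_2=\epsilon$ at all times if either*

1. *$\sup_t\delta_t\le G(1-\gamma)/(2\epsilon)$; or*
2. *$\delta_t+vt$ is nondecreasing, where $v=G(1-\gamma)\epsilon^{\theta-1}/2$.*

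The second condition allows increases at any speed and decreases at speed at most $v$. The next result shows what can happen when both conditions fail.

**Theorem 3 (Irreversible tipping).** *Let $\theta>1$, $G=G(0)>0$ and $\bar\delta>0$. Take $\mu,\kappa$ as constructed in Theorem 2 for the range $[0,\bar\delta]$, and let $\gamma=1-\epsilon^\theta/\mu$. For every $\zeta>0$ there are $M,\epsilon_1>0$ such that the following holds for $\epsilon\le\epsilon_1$ and*

$$
MG(1-\gamma)/\epsilon\le\delta^\circ\le\bar\delta .
$$

*Let the platform apply $\delta^\circ$ until time $1/(1-\gamma)$, and then apply zero until time $M\log(1/\epsilon)/(1-\gamma)$. For all initial states in $\mathcal B$ outside a set of relative volume at most $\zeta$, the bounds (4) hold under every continuation of the path in $[0,\bar\delta]$.*

For these learners, the largest temporary intervention that is safe regardless of timing is therefore of order $G(1-\gamma)/\epsilon=G\epsilon^{\theta-1}/\mu$. This tends to zero with $\epsilon$. A larger intervention is harmless if withdrawn at speed $v$. Withdrawn at once, it can start collusion that the whole budget cannot undo.

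## 8. Conclusion

In markets with a positive competitive margin, a finite steering budget can guarantee competition for all exploration rates and discount factors exactly when $\theta\le1$. Beyond that threshold, a unique, stable and competitive fixed point at every steering level does not ensure that the platform can reach any of them.

The lower bounds have three limitations. They concern the fluid model, so they do not describe the infinite-horizon behavior of the stochastic algorithm at a fixed step size. The budget is fixed before the learners are chosen, and those learners have small $\epsilon$ and $1-\gamma$ proportional to $\epsilon^\theta$. Finally, the constants are not optimized, and we make no claim of collusion for the numerical baseline of Xie et al. The smallest sufficient budget at $\theta=1$ remains open.

## Appendix A: Proofs

Solutions are Lipschitz in time, and differential relations hold almost everywhere. Trajectories are bounded, because $\|\mathbf Q\|_\infty$ cannot increase once $(1-\gamma)\|\mathbf Q\|_\infty$ exceeds the largest absolute payoff.

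### A.1. Coordinates

Write

$$
k=1-\gamma,\quad m=\frac{1-2\epsilon}{2\tau},\quad \xi_i=x_i-\epsilon,\quad p_i=x_i^\theta,\quad q_i=(1-x_i)^\theta .
$$

Firm $i$ is *idle* if $d_i\ge m$, so that $\xi_i=0$, and *active* if $0<d_i<m$. For $d_i>0$ put $\sigma_i=p_i/(q_i-p_i)$. This is a nonincreasing function $\sigma(d_i)$ of the gap, and $1+\sigma_i=q_i/(q_i-p_i)$. We write $p_\epsilon,q_\epsilon,\sigma_\epsilon$ for the idle values.

Given a reference level $\underline\delta$, define

$$
\begin{aligned}
w_i&=kQ^i_{\rm D}-P-\epsilon b(\underline\delta),& I_i&=b(\delta_t)x_j-\epsilon b(\underline\delta),\\
f_i&=\sigma_i\,\big(g(x_j,\delta_t)-d_i\big),& H_i&=w_i+k\int_{d_i}^m(1+\sigma(z))\,\mathrm dz .
\end{aligned}
$$

For $d_i>0$, system (1) reads $\dot Q^i_{\rm D}=q_i(I_i-w_i)$ and $\dot Q^i_{\rm C}=p_i(I_i-w_i-g+d_i)$. Hence

$$
\dot w_i=kq_i(I_i-w_i),\qquad \dot d_i=(q_i-p_i)(I_i-w_i+f_i),\qquad \dot H_i=-kq_if_i.\tag{5}
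$$

The variable $H_i$ measures the stale value, and the input $I_i$ cancels from its derivative. Let $h_i=\max\{w_i,H_i\}$. It equals $H_i$ when the firm is active and $w_i$ when it is idle.

### A.2. Global Convergence

**Proof of Lemma 1.** We have $g\ge g_{\min}:=\min\{P-S,T-R\}>0$. At $d_i=0$, (1) gives $\dot d_i=2^{-\theta}g$. By boundedness, there is $\rho>0$ such that $\dot d_i\ge2^{-\theta}g_{\min}/2$ whenever $|d_i|\le\rho$. This proves invariance. It also proves the second claim unless $d_i<-\rho$ forever.

In that case the maximum in (1) is $Q^i_{\rm C}$, and

$$
\dot d_i=-(1-q_i/p_i)\dot Q^i_{\rm C}+q_i(g-d_i).
$$

On $d_i\le-\rho$, the function $(1-q_i/p_i)^{-1}$ of $d_i$ is bounded and at least one. Let $\Phi$ be an antiderivative. Then $\frac{\mathrm d}{\mathrm dt}[\Phi(d_i)+Q^i_{\rm C}]\ge\epsilon^\theta g_{\min}$, which contradicts boundedness. ∎

**Proof of Theorem 1.** By Lemma 1, we may start at a time after which $\delta_t=\delta$ and both gaps are positive and bounded away from zero. Take $\underline\delta=\delta$, $b=b(\delta)$ and $G=G(\delta)$, which is positive by (2). Then $I_i=b\xi_j$. Define

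$$
E_i=\tfrac12(h_i^+)^2+kG\int_{\min\{d_i,m\}}^m\sigma(z)(1+\sigma(z))\,\mathrm dz\ \ge0 .
$$

When firm $i$ is idle, $\dot E_i/k=q_iw_i^+(b\xi_j-w_i)\le b^2\xi_j^2/4$.

When it is active, $f_i\ge G\sigma_i$ and $H_i^+\ge w_i$. By (5),

$$
\dot E_i/k=-q_if_iH_i^+-q_iG\sigma_i(b\xi_j-w_i+f_i)\le-G^2q_i\sigma_i^2\le-G^2x_i^{2\theta}\le-b^2x_i^2/4 .
$$

The last two steps use $\sigma_i\ge p_i/q_i$ and (2). Since $x_i^2\ge\xi_i^2+\epsilon^2$, both cases give

$$
\dot E_i\le\frac{kb^2}{4}\big(\xi_j^2-\xi_i^2-\epsilon^2\mathbf 1\{\xi_i>0\}\big).
$$

Summing over the two firms and integrating shows that some firm is active only on a set of times of finite measure.

Thus $\mathbf Q$ solves the stable affine system of two idle firms, up to a bounded forcing term supported on that set. It follows that $\mathbf Q\to\mathbf Q^*(\delta)$. The limiting gaps exceed $m$, so both firms are eventually idle. For $\theta\le1$, (2) is $b\le2G$, which rearranges to $\delta\ge\delta^\dagger$. ∎

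### A.3. An Invariant Region

Sections A.3 and A.4 assume the hypotheses of Theorem 2, with $k=\epsilon^\theta/\mu$. Dividing payoffs, steering levels and Q-values by $G$, and multiplying $\tau$ by $G$, leaves (1) unchanged. We therefore take $G=1$.

Let $n=\epsilon\sup_t(\delta_t-\underline\delta)\le L\epsilon$ and $q_0=2^{-\theta}$. When both gaps are positive, (3) gives

$$
\tau\ge\frac1{2L},\qquad q_0\le q_i\le1,\qquad m+1\le g(x_j,\delta_t)\le L+\beta x_j,\qquad \beta\xi_j\le I_i\le L\beta\xi_j+n .\tag{6}
$$

Also $I_i\le L\beta$. We take $\epsilon$ small enough that $\sigma_\epsilon\le1$ and $\beta\epsilon\le1$, so that $g\le2L+\beta\xi_j$.

Use slow time $s=kt$, with derivatives denoted by primes. Put $u_i=\tau(m-d_i)$, so that $\xi_i=u_i^+$. Then (5) becomes

$$
w_i'=q_i(I_i-w_i),\qquad u_i'=\frac\tau k(q_i-p_i)(w_i-I_i-f_i),\qquad H_i'=-q_if_i .\tag{7}
$$

An active firm has $f_i\ge\sigma_i\ge x_i^\theta$. An idle firm has $w_i-H_i=k(1+\sigma_\epsilon)(d_i-m)\ge0$ and $q_\epsilon\sigma_\epsilon=\mu k(1+\sigma_\epsilon)$. Hence, while firm $i$ is idle,

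$$
H_i'=\mu(w_i-H_i)-\mu e_i,\qquad 0\le e_i:=k(1+\sigma_\epsilon)(g-m)\le2k(L+\beta).\tag{8}
$$

Let $X(w)=\min\{1,w\}^{1/\theta}$ and $Y(w)=X(w)+\log^+w$. Let $\mathcal R$ be the set of states in which both firms satisfy

$$
d_i>0,\qquad 0\le w_i\le L\beta,\qquad \sigma_i\le\max\{2w_i,\sigma_\epsilon\},\qquad H_i\ge-2k(L+\beta).
$$

**Lemma 2.** *If $\epsilon$ is small in terms of $\theta,L,\mu$ and an upper bound on $\beta$, then $\mathcal R$ is forward invariant under every path in $[\underline\delta,\bar\delta]$. In $\mathcal R$,*

$$
\xi_i\le2X(w_i),\qquad h_i\le2w_i.\tag{9}
$$

**Proof.** The first, second and fourth conditions are preserved by Lemma 1, (7) and (8), respectively. For the fourth, note that an active firm has $H_i\ge w_i\ge0$.

Suppose $\sigma_i>\max\{2w_i,\sigma_\epsilon\}$. Then the firm is active and $w_i-I_i-f_i\le-\sigma_i/2$, so $x_i'\le-\tau p_i/(2k)$. Since $\mathrm d\log\sigma_i/\mathrm dx_i=\theta(1+\sigma_i)/(x_i(1-x_i))\ge1/x_i$,

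$$
(\log\sigma_i)'\le-\frac{\tau\epsilon^{\theta-1}}{2k}\le-\frac{\mu}{4L\epsilon}<-1 .
$$

The logarithm of $\max\{2w_i,\sigma_\epsilon\}$ has derivative at least $-1$. The third condition is therefore preserved.

For an idle firm, (9) is immediate. For an active firm, $x_i^\theta\le\sigma_i\le2w_i$. This gives the first bound, and also $\xi_i\le2\epsilon^{1-\theta}w_i$. Hence

$$
H_i-w_i\le k(1+\sigma_i)\xi_i/\tau\le4L(1+2L\beta)(\epsilon/\mu)\,w_i\le w_i.\qquad∎
$$

### A.4. The Exchange of Roles

Let $K=K(\theta,L)$ be a large constant, fixed in the proof of Lemma 3, and put $\eta=K^{-1/2}$. Choose $\mu$ and $0<W_0\le W_+$ so that

$$
K\mu\beta Y(W_+)\le W_+\le\beta X(W_+)/K,\qquad KW_0\le\mu\beta X(W_0).
$$

- In case 1, take $\mu=(KL)^{-2}$, $W_+^{1-1/\theta}=(KL)^{-1}$ and $W_0^{1-1/\theta}=(KL)^{-3}$.
- In case 2, take $\mu=K/\beta$, $W_+=\beta/K$ and $W_0=1$. The inequalities hold for all large $\beta$, and this defines $\beta_0(L)$.

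The functions $w/X(w)$ and $Y(w)/X(w)$ are nondecreasing. For $0<w\le W_+$ we therefore have

$$
Kw\le\beta X(w),\quad K\mu Y(w)\le X(w),\quad K\mu\beta Y(w)\le W_+,\quad \mu\beta X(w)\ge K\min\{w,W_0\}.\tag{10}
$$

In particular, $W_0\le W_+/K^2$.

Say that firm 1 is *primed at level* $W\in(0,W_+]$ if the state is in $\mathcal R$, $w_1=W$, $u_1\ge0\ge u_2$, and one of the following holds:

- (a) $w_2\le\eta W$;
- (b) $w_2\le2W$, $W\le W_0$, and $\min\{-u_2,\tau\}\ge KW/\beta$.

The definition for firm 2 is symmetric. Alternative (b) is needed only for Theorem 3.

**Lemma 3 (Relay).** *There are $\nu,\ell>0$, with the same dependence as the constants in Theorem 2, such that the following holds. Suppose firm 1 is primed at level $W$ at $s=0$, the path lies in $[\underline\delta,\bar\delta]$, and*

$$
\epsilon\le\nu,\qquad n+\epsilon^\theta\le\nu W .
$$

*Then $\xi_1\ge X(W)/K$ for $s\in[1,2]$, and at some $s\in[2,\ell]$ firm 2 is primed at a level of at least $2\min\{W,W_0\}$.*

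**Proof.** The positive constants $c,C$ may change from line to line and depend only on $(\theta,L)$. They do not depend on $K$, which is chosen large relative to them. The number $\nu$ is chosen last. The notation $o(\cdot)$ refers to $\nu\to0$ with $\theta,L,K,\mu$ and an upper bound on $\beta$ fixed, uniformly in everything else.

Write $X=X(W)$ and $Y=Y(W)$. Then $n$ and $k$ are $o(W)$, and hence $o(X)$ by (10). Also $n^{1/\theta}=o(X)$. The trajectory stays in $\mathcal R$ by Lemma 2.

Put $a=1/(128L)$ and $N=8n+32L(4\epsilon)^\theta=o(W)$. We first show that

$$
w_1\ge N,\quad \xi_1\le aX(w_1),\quad \xi_2\le\frac{w_1}{8L\beta}\quad\Longrightarrow\quad u_1'\ge\frac{q_0\tau w_1}{4k}.\tag{11}
$$

For $x_i\le1/4$ we have $\sigma_i\le\frac32(4x_i/3)^\theta\le(2x_i)^\theta\le1$, and so $q_i-p_i\ge q_0/2$. Under the hypotheses of (11), this gives $\sigma_1\le(4\epsilon)^\theta+(4a)^\theta w_1\le w_1/(16L)$. Therefore

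$$
I_1+f_1\le L\beta\xi_2+n+\sigma_1(2L+\beta\xi_2)\le w_1/2,
$$

and (11) follows from (7).

*Step 1: firm 1 starts to cooperate.* Put $r=q_0\tau W/(8k)$ and $s_0=aX/(2r)$. Since $W\ge\epsilon^\theta$, we have $X/W\le\epsilon^{1-\theta}$, so $s_0\le C\epsilon/\mu=o(1)$.

Consider the maximal initial subinterval of $[0,s_0]$ on which $\xi_2\le W/(16L\beta)$. There $0\le I_1\le W$, so $W/2\le w_1\le W$. By (11), $u_1'\ge r$ whenever $\xi_1\le aX/2$. Hence $\xi_1(s)\ge rs$. Since $\xi_1\le2X$, it also follows that $\max_{[0,s]}\xi_1\le(4/a)\xi_1(s)$.

Put $\omega=w_2(0)+\eta W$ and $s_*=2\omega/(\beta r)$. Integrating $w_2'\le I_2$ and using $s_0=o(1)$ gives $w_2(s)\le\omega+\beta\xi_1(s)/2$. Thus

$$
w_2-I_2\le\tfrac12\beta r(s_*-s).\tag{12}
$$

Whenever $u_2\ge-\tau$, we have $d_2\le m+1\le g$, so $f_2\ge0$. By (7) and (12),

$$
u_2\le\max\{u_2(0),-\tau\}+J,\qquad J:=\frac{\tau\beta rs_*^2}{4k}=\frac{8\omega^2}{q_0\beta W}.
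$$

Under (a), $J\le32W/(q_0K\beta)<W/(16L\beta)$. Under (b), $J\le72W/(q_0\beta)\le KW/\beta$, so $u_2\le0$. In both cases the subinterval is all of $[0,s_0]$.

On this interval $x_2\le1/4$ by (10), so $q_2-p_2\ge q_0/2$. For $s\ge s_*$ and $u_2\ge0$, (12) then gives $u_2'\le-q_0\tau\beta r(s-s_*)/(4k)$. Since $u_2\le J$, it follows that $u_2\le0$ from time $(1+\sqrt{2/q_0})s_*$ until $s_0$. That time precedes $s_0$, because $s_*/s_0=4\omega/(a\beta X)\le12/(aK)$. We conclude that

$$
u_2(s_0)\le0,\qquad \xi_1(s_0)\ge aX/2,\qquad w_1(s_0)\le W .
$$

*Step 2: firm 2 acquires a stale value.* Let $s_1=\inf\{s\ge s_0:u_2(s)>0\}$, $\ell_1=2+\mu^{-2}$ and $\bar s=\min\{s_1,\ell_1\}$. On $[s_0,\bar s]$ firm 2 is idle, so $I_1\le n$ and

$$
We^{-s}\le w_1(s)\le n+We^{-q_0(s-s_0)} .
$$

Moreover, $w_1$ decreases while it exceeds $n$. By (11), on $[s_0,\bar s]$,

$$
\xi_1\ge\tfrac a2X(w_1)\quad\text{whenever }w_1\ge N.\tag{13}
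$$

The upper bound on $w_1$ and (9) give $\int_0^{\bar s}\xi_1\le CY+o(X)\le CY$. Integrating $w_2'\le I_2-q_0w_2$, and using $w_2(0)\le2W\le\beta Y$, yields

$$
\int_0^{\bar s}w_2\le C\beta Y.\tag{14}
$$

By (7) and (8), $H_2'\le\mu w_2$ whenever $H_2\ge0$. Also $H_2(0)\le w_2(0)$. Together with (10), this gives

$$
H_2\le w_2(0)+C\mu\beta Y\le C\min\{\beta X/K,\ \eta W_+\}\quad\text{on }[0,\bar s].\tag{15}
$$

If $s_1\le\ell_1$, then $u_2(s_1)=0$ and

$$
\beta\xi_1(s_1)\le w_2(s_1)=H_2(s_1).\tag{16}
$$

Indeed, if the inequality failed, (7) would give $u_2'<0$ near $s_1$, contrary to the definition of $s_1$.

By (13), $\xi_1\ge cX$ on $[s_0,\min\{s_1,2\}]$. Comparing this with (15) and (16) shows that $s_1>2$. This proves the first assertion of the lemma.

Since $w_2'\ge q_0I_2-w_2$, we get $w_2\ge c\beta X$ on $[1,2]$. By (15), also $w_2-H_2\ge c\beta X$ there. Now integrate (8) from $s=1$, using $H_2(1)\ge-o(X)$, $e_2=o(X)$ and $w_2\ge H_2$. The result is

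$$
w_2\ge H_2\ge c\mu\beta X\quad\text{on }[2,\bar s].
$$

By (14) and (10), $\bar s-2\le CY/(\mu X)\le C/(K\mu^2)<\mu^{-2}$. Hence $s_1<\ell_1$.

Put $V=w_2(s_1)=H_2(s_1)$ and $Z=(V/\beta)^\theta$. We have shown the first of the following bounds, and the second follows from (10) at $w=V$:

$$
c\mu\beta X\le V\le C\min\{\beta X/K,\ \eta W_+\},\qquad Z\le\min\{1,V\}/K.\tag{17}
$$

The lower bound on $V$ gives $n+\epsilon^\theta=o(Z)$. By (13) and (16), either $w_1(s_1)<N$ or $X(w_1(s_1))\le2V/(a\beta)<1$. In both cases $w_1(s_1)\le CZ$.

*Step 3: the platform cannot prevent the handover.* Let

$$
s_2=\inf\{s\ge s_1:u_1(s)\le0\le u_2(s)\},\qquad \mathcal J=[s_1,\min\{s_2,s_1+\ell_2\}].
$$

Here $\ell_2\ge1$ depends only on $(\theta,L)$ and is fixed below, before $K$. The constants $C$ do not depend on $\ell_2$.

Between $s_1$ and $s_2$, either firm 1 is active or both firms are idle. In the first case $h_1'\le-q_0\xi_1^\theta$, and in the second $h_1'\le n$. Since $h_1(s_1)\le CZ$ by (9),

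$$
w_1\le CZ\ \text{ on }\mathcal J,\qquad \int_{\mathcal J}\xi_1^\theta\le CZ.\tag{18}
$$

By (9), $\beta\xi_1\le CV$ on $\mathcal J$. Hence $I_2\le CV$ and $w_2\le CV$ there. Integrating the equation for $w_1$ gives

$$
q_0\beta\int_{\mathcal J}\xi_2\le\int_{\mathcal J}(w_1'+q_1w_1)\le CZ\ell_2 .
$$

Next, the definition of $\mathcal R$ gives $1+\sigma_2\le C(1+V)$. Therefore $\sigma_2=p_2(1+\sigma_2)/q_2\le C(1+V)(\epsilon^\theta+\xi_2)$, and

$$
H_2'\ge-\sigma_2(2L+\beta\xi_1)\ge-C(1+V)^2(\epsilon^\theta+\xi_2).
$$

The total decrease of $H_2$ on $\mathcal J$ is thus at most

$$
C\ell_2(1+V)^2Z/\beta\le C\ell_2V/K\le V/2 .
$$

Here we used $\epsilon^\theta=o(Z)$, (17), $(1+V)\min\{1,V\}\le2V$ and $(1+V)/\beta\le L+1$. So $H_2\ge V/2$, and (9) gives $w_2\ge V/4$ on $\mathcal J$.

Suppose $s_2\ge s_1+\ell_2$. Integrating $w_2'\le I_2-q_0w_2$ and applying Hölder's inequality to (18) gives

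$$
\frac{q_0V\ell_2}{4}\le V+L\beta\int_{\mathcal J}\xi_1+n\ell_2\le CV\ell_2^{1-1/\theta}.
$$

We fix $\ell_2$ so large that this is impossible. Then $s_2\le\ell:=\ell_1+\ell_2$.

Finally, put $\widetilde W=w_2(s_2)\in[V/4,CV]$. By (10), (17) and (18),

$$
\widetilde W\le C\eta W_+\le W_+,\qquad w_1(s_2)\le CV/K\le\eta\widetilde W,\qquad \widetilde W\ge cK\min\{W,W_0\}\ge2\min\{W,W_0\}.
$$

Thus firm 2 is primed at level $\widetilde W$ through alternative (a). ∎

### A.5. The Collusion Floor

**Proof of Theorem 2.** Take $\epsilon$ small enough that $\epsilon\le\nu$, $L\epsilon+\epsilon^\theta\le\nu W_0$, $k\le1$ and $\sigma_\epsilon<W_0$. From any state primed at a level of at least $W_0$, Lemma 3 can then be applied indefinitely, under every path in the range.

Each round has slow length between $2$ and $\ell$. It contains a unit interval on which one firm has $x_i\ge x_0:=X(W_0)/K$. On that interval $\mathcal C\ge\sqrt{x_0/\epsilon}\ge x_0/\sqrt\epsilon$. Time averages are the same in slow and original time, so (4) holds with $\kappa=x_0/(2\ell)$.

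The variables $(w_1,u_1,w_2,u_2)$ are affine coordinates on the state space. For small $\rho>0$, firm 1 is primed at a level above $W_0$ throughout the open set

$$
W_0<w_1<W_+,\qquad 0<w_2<\eta W_0,\qquad 0<u_1<\rho,\qquad -\rho<u_2<0.\qquad∎
$$

**Proof of Corollary 1.** For $\theta\le1$, the budget $\delta^\dagger$ is sufficient by Theorem 1. For $\theta>1$ and any $\bar\delta$, apply Theorem 2 to $[0,\bar\delta]$ with $\epsilon<\min\{\epsilon_0,\kappa\}$. ∎

**Proof of Corollary 2.** Take $P-S=4$, $\tau=1/2$ and $T-R=R-P=\epsilon^{\theta-1}/2$. Then

$$
b(\delta)=\delta+\epsilon^{\theta-1},\qquad G(\delta)=\delta+1+\epsilon^{\theta-1}/4 .
$$

Condition (2) holds at $\delta=0$, for every $\gamma$. For each $\delta\ge1$, the one-point range $\{\delta\}$ satisfies (3) and case 1 of Theorem 2 with $L=3$. The constants $\mu,\kappa,\epsilon_0$ therefore depend only on $\theta$, and the single choice $\gamma=1-\epsilon^\theta/\mu$ serves all $\delta\ge1$. ∎

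### A.6. Withdrawal

Take $\underline\delta=0$ and normalize $G=1$. While both firms are idle, each follows the same affine system, which we call the *idle system*. The difference $z$ between two of its solutions does not involve $\delta_t$:

$$
\dot z_{\rm D}=-kq_\epsilon z_{\rm D},\qquad \dot z_{\rm C}=p_\epsilon(\gamma z_{\rm D}-z_{\rm C}).\tag{19}
$$

In particular, $\|z\|_\infty$ is nonincreasing.

**Proof of Proposition 1.** Let bars denote the solution of the idle system that starts at $\mathbf Q^*(0)$. Its initial gap is at least $m+1$. By (19), a solution that starts in $\mathcal B$ has gap within $1/4$ of $\bar d$. It therefore suffices to show $\bar d\ge m+1/2$.

Under condition 1, $0\le\bar Q_{\rm D}-Q_{\rm D}^*(0)\le\epsilon\sup_t\delta_t/k\le1/2$. Steering only lowers the payoff to cooperation, so $\bar Q_{\rm C}-Q^*_{\rm C}(0)\le1/2$ as well. Hence $\bar d\ge m+1/2$.

Under condition 2, $\delta_{t'}\le\delta_t+v(t-t')$ for $t'\le t$. Thus

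$$
\bar w(t)=\int_0^tkq_\epsilon e^{-kq_\epsilon(t-t')}\epsilon\delta_{t'}\,\mathrm dt'\le\epsilon\delta_t+\frac{\epsilon v}{kq_\epsilon}.
$$

By (5),

$$
\dot{\bar d}\ge-\epsilon v/k+p_\epsilon(m+1-\bar d)=p_\epsilon(m+\tfrac12-\bar d),
$$

which again gives $\bar d\ge m+1/2$. ∎

**Proof of Theorem 3.** First consider the path that equals $\delta^\circ$ for slow time $s<1$ and zero ever after. Put $\lambda=\epsilon\delta^\circ$, so that $Mk\le\lambda\le L\epsilon$. All limits below are taken as $M\to\infty$ and $\epsilon\to0$. They are uniform over $\delta^\circ$ and over initial states in $\mathcal B$.

Along the idle system, the initial values of $w_i$ and $H_i$, and the term $e_i$ in (8), are $O(k)=O(\lambda/M)$. By (7) and (8), $(w_i,H_i)/\lambda$ converges on bounded slow-time intervals to the solution of

$$
\hat w'=\mathbf 1\{s<1\}-\hat w,\qquad \hat H'=\mu(\hat w-\hat H),\qquad \hat w(0)=\hat H(0)=0 .
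$$

The function $e^{\mu s}(\hat w-\hat H)$ has derivative $e^{\mu s}\hat w'$, which is positive before $s=1$ and negative afterwards. The function cannot stay positive forever, since $\hat H$ would then increase while $\hat w\to0$. It therefore changes sign exactly once, at some $\hat s>1$, and $\hat w(\hat s)=\hat H(\hat s)\in(0,1)$.

By the proof of Proposition 1, both firms have $u_i<0$ up to $s=1$. So the first time $s^\circ$ at which some $u_i$ vanishes tends to $\hat s$. At that time $w_i/\lambda$ and $H_i/\lambda$ tend to $\hat w(\hat s)$ for both firms. Label the firms so that $u_1(s^\circ)=0$, and put $W=w_1(s^\circ)$. For large $M$ and small $\epsilon$, the state lies in $\mathcal R$ and

$$
w_2\le2W,\qquad W\le L\epsilon\le W_0,\qquad \epsilon^\theta=\mu k\le\nu W .
$$

The difference between the two firms obeys (19). In slow time, that system tends to $z_{\rm D}'=-z_{\rm D}$, $z_{\rm C}'=\mu(z_{\rm D}-z_{\rm C})$. Hence $|d_1-d_2|$ at $s^\circ$ converges uniformly to $|\Lambda(z(0))|$, where $z(0)$ is the initial difference between the firms and $\Lambda$ is a fixed linear functional. The functional is nonzero because the limiting flow is invertible.

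Choose $\rho\in(0,1)$ so that $|\Lambda(z(0))|\ge2\rho$ outside a fraction $\zeta$ of $\mathcal B$. For the remaining states, $d_2-m\ge\rho$ at $s^\circ$ once $M$ is large and $\epsilon$ is small. Then

$$
\min\{-u_2,\tau\}\ge\rho/(2L)\ge KL^2\epsilon\ge KW/\beta .
$$

Firm 1 is thus primed through alternative (b).

From $s^\circ$ on, apply Lemma 3 with $n=0$. The level at least doubles in each round until it reaches $W_0\le1$. Since $W\ge\epsilon^\theta$, some firm is primed at a level of at least $W_0$ by slow time

$$
\hat s+1+\ell\big(1+\theta\log_2(1/\epsilon)\big)\le M\log(1/\epsilon).
$$

Every path in the theorem agrees with the present one up to that time. From this primed state, the proof of Theorem 2 gives (4) under every continuation in $[0,\bar\delta]$. ∎
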